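# The extrapolation threshold of a self-adaptive Bregman projection method in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman projection method with golden ratio extrapolation of Wang, Zhang, Chen and Sunthrayuth is a Tseng-type method with a relaxation factor $\rho<1$. We determine how large $\rho$ may be. Let the kernel $f$ be $\kappa$-strongly convex, with gradient uniformly continuous on bounded sets, on a reflexive space of dimension at least two. For each parameter $\sigma\in(0,\kappa)$ of the self-adaptive step size we identify a threshold $\rho_f(\sigma)\in[1,2]$. Below it, the $O(1/\sqrt n)$ best-iterate residual rate holds for all Lipschitz problems with a dual solution. Above it, the method can cycle on a Lipschitz pseudo-monotone problem. As $\sigma\to0$, the threshold tends to $1/\tau_f$, where $\tau_f$ is the supremum of the intermediate parameters in the mean value theorem for $f^*$. This limit is sharp even for monotone problems on finite powers of the space. It is also the dimension-free relaxation threshold of the Bregman proximal point method with separable kernels of full domain. It equals $2$ only for quadratic kernels, and exceeds $1$ exactly when the symmetry coefficient of $f$ is positive.

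*Key words and phrases:* variational inequalities, Bregman projection, over-relaxation, periodic orbits, Banach spaces.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $A:E\to E^*$. The variational inequality asks for $p\in C$ with
$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C.$$
Its solution set is $VI(C,A)$. The dual solution set is
$$DVI(C,A)=\{p\in C:\langle Ax,x-p\rangle\ge0\ \ \forall x\in C\}.$$

In a Hilbert space, the relaxed form of Tseng's method [18] is
$$\begin{cases}y_n=P_C(w_n-\gamma Aw_n),\\ w_{n+1}=(1-\rho)w_n+\rho\big(y_n-\gamma(Ay_n-Aw_n)\big).\end{cases}$$
For $L$-Lipschitz pseudo-monotone operators, Boţ, Csetnek and Vuong [4] analysed it for $\gamma L<1$ and $0<\rho<2/(1+\gamma L)$; see [5] for adaptive steps. The corresponding range for the proximal point method is $0<\rho<2$ [8]. Large factors can be useful: for $Ax=x$ and $C=E$, each step multiplies the error by $1-\rho\gamma(1-\gamma)$.

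Malitsky's golden ratio algorithm [14] uses an averaging step in place of the second evaluation of $A$. Its Euclidean parameter range was enlarged in [1] and determined exactly by Soe, Tam and Vetrivel [15]. Tam and Uteda [16] gave a Bregman version. Wang, Zhang, Chen and Sunthrayuth [19] added this averaging step to the Bregman version of Tseng's method [10], and proved an $O(1/\sqrt n)$ rate for quasi-monotone problems. Their two coefficients act only through one relaxation factor, which their assumptions keep below $1$ (Remark 3.1).

Over-relaxation is much less understood in Bregman geometry. Bregman projections are usually under-relaxed [6]. For Sinkhorn's algorithm, Thibault et al. [17] adjust the factor at each step so that a Bregman distance decreases. For convex minimization, Bauschke, Bolte and Teboulle [3] obtain longer steps from a symmetry coefficient of the kernel. These are sufficient conditions. We know of no earlier result giving the exact relaxation threshold of Tseng's method, or of the proximal point method, for a given non-quadratic kernel.

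We find this threshold for the algorithm of [19], separately for each kernel. It is defined by a one-step inequality of the kind used in [17], and sufficiency is short (Theorem 3.1). The main work is the converse. A single violation of the inequality can be completed to a periodic orbit of a pseudo-monotone problem (Theorem 3.2). A second construction gives periodic orbits for monotone problems on powers of the space, and settles the question for the proximal point method (Theorems 3.3 and 3.4). We do not decide what happens at the threshold itself.

Section 2 collects the tools. Section 3 contains the algorithm and the main results, Section 4 treats particular kernels, and Section 5 concludes.

## 2. Preliminaries

**Definition 2.1.** The mapping $A:E\to E^*$ is

(i) *monotone* if $\langle Ay-Ax,y-x\rangle\ge0$ for all $x,y$;

(ii) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

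(iii) *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

The product of a positive function and a monotone mapping is pseudo-monotone. For continuous $A$ we have $DVI(C,A)\subset VI(C,A)$, with equality if $A$ is pseudo-monotone.

**Definition 2.2.** A *kernel* is a $\kappa$-strongly convex, Fréchet differentiable function $f:E\to\mathbb R$ whose gradient is uniformly continuous on bounded sets.

This is the setting of [19], with boundedness and uniform differentiability understood on bounded sets. The conjugate $f^*$ is finite and strictly convex, $f^*(v)/\|v\|\to\infty$ as $\|v\|\to\infty$, and $\nabla f^*=(\nabla f)^{-1}$ is $1/\kappa$-Lipschitz; see [20]. Put
$$D_f(y,w)=f(y)-f(w)-\langle\nabla f(w),y-w\rangle,\qquad V_f(y,v)=f(y)+f^*(v)-\langle v,y\rangle .$$
Then $V_f(y,\cdot)$ is convex and $V_f(y,\nabla f(w))=D_f(y,w)$. Moreover,
$$D_f(y,w)\ge\frac\kappa2\|y-w\|^2,\qquad V_f(y,\nabla f(y)+e)\le\frac{\|e\|^2}{2\kappa}.\tag{2.1}$$
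The Bregman projection $y=P_C^f(x)$ is the point of $C$ with $\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0$ for all $z\in C$.

**Definition 2.3.** For $u\ne v$ in $E^*$, let $\tau(u,v)$ be the unique $\tau\in(0,1)$ with
$$f^*(v)-f^*(u)=\langle v-u,\nabla f^*(u+\tau(v-u))\rangle .$$
The *mean value constant* of $f$ is $\tau_f=\sup_{u\ne v}\tau(u,v)$. The *symmetry coefficient* [3] is $\varsigma_f=\inf_{x\ne y}D_f(x,y)/D_f(y,x)$.

Since $\tau(v,u)=1-\tau(u,v)$, we have $\frac12\le\tau_f\le1$.

**Lemma 2.1** (Poincaré–Miranda; see [13]). *Let $G_1,G_2$ be continuous real functions on a closed rectangle. Suppose $G_1$ has opposite signs on one pair of opposite edges and $G_2$ has opposite signs on the other pair. Then they have a common zero.*

**Lemma 2.2.** *Let $(X_i,M_i)\in\mathbb R^N\times\mathbb R^N$ be finitely many pairs such that $\langle X_i-X_j,M_i-M_j\rangle>0$ whenever $M_i\ne M_j$. Then some monotone Lipschitz map $M:\mathbb R^N\to\mathbb R^N$ satisfies $M(X_i)=M_i$ for all $i$.*

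*Proof.* For some $c>0$, all pairs satisfy $\langle X_i-X_j,M_i-M_j\rangle\ge c|M_i-M_j|^2$. Thus $X_i\mapsto X_i-2cM_i$ is well defined and nonexpansive. By Kirszbraun's theorem [12] it has a nonexpansive extension $U$ to $\mathbb R^N$. Take $M=(I-U)/(2c)$. □

## 3. Algorithm and convergence analysis

We use the following conditions.

- $(A_1)$ $f$ is a kernel with modulus $\kappa$.
- $(A_2)$ $A:E\to E^*$ is Lipschitz and $DVI(C,A)\ne\emptyset$.
- $(A_3)$ $A$ is quasi-monotone, and $\|Az\|\le\liminf\|Az_n\|$ whenever $z_n\in C$ and $z_n\rightharpoonup z$.

Condition $(A_1)$ is in force throughout, except in Lemma 3.2 and Theorem 3.4. The following is Algorithm 1 of [19], with the restrictions on $\alpha_n$ and $t_n$ removed.

**Algorithm 1.** Choose $w_0,x_1\in E$, $\gamma_1>0$, $\sigma\in(0,\kappa)$ and real numbers $\alpha_n,t_n$. Choose $\beta_n\ge1$ and $\theta_n\ge0$ with $\sum(\beta_n-1)<\infty$ and $\sum\theta_n<\infty$. For $n\ge1$:

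*Step 1.* $\nabla f(w_n)=(1-\alpha_n)\nabla f(x_n)+\alpha_n\nabla f(w_{n-1})$.

*Step 2.* $y_n=P_C^f\big(\nabla f^*(\nabla f(w_n)-\gamma_nAw_n)\big)$.

*Step 3.* $\nabla f(x_{n+1})=\nabla f(w_n)+t_nd_n$, where
$$d_n=\nabla f(y_n)-\nabla f(w_n)-\gamma_n(Ay_n-Aw_n),$$
and
$$\gamma_{n+1}=\min\left\{\frac{\sigma\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \beta_n\gamma_n+\theta_n\right\}.$$
The fraction is $+\infty$ when $Aw_n=Ay_n$.

**Remark 3.1.** Eliminating $x_{n+1}$ gives
$$\nabla f(w_{n+1})=\nabla f(w_n)+\rho_nd_n,\qquad \rho_n:=(1-\alpha_{n+1})t_n.\tag{3.1}$$
Any $w_1$ can be obtained by taking $w_0=x_1=w_1$. In [19], the factors $\rho_n$ lie in a compact subset of $(0,1)$.

**Definition 3.1.** Let $\Omega_f$ be the set of $(\rho,r)\in[0,\infty)^2$ such that
$$V_f\big(y,(1-\rho)\nabla f(w)+\rho\nabla f(y)+e\big)\le D_f(y,w)\tag{3.2}$$
for all $w,y\in E$ and all $e\in E^*$ with $\|e\|\le r\|y-w\|$. For $0<\sigma<\kappa$, put
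$$\rho_f(\sigma)=\sup\{\rho:(\rho,\rho\sigma)\in\Omega_f\}.$$

**Lemma 3.1.** *Let $0<\sigma<\kappa$.*

*(i) $\Omega_f$ is closed and convex, and contains $(0,0)$, $(1,0)$ and $(1,\kappa)$.*

*(ii) For $\rho>0$, we have $(\rho,0)\in\Omega_f$ if and only if $\rho\le1/\tau_f$. Moreover,*
$$1\le\frac1{\tau_f+(1-\tau_f)\sigma/\kappa}\le\rho_f(\sigma)\le\frac1{\tau_f}\le2.\tag{3.3}$$

*(iii) If $0<a\le b<\rho_f(\sigma)$, there is $\delta\in(0,1)$ such that the left side of (3.2) is at most $(1-\delta)D_f(y,w)$ whenever $\rho\in[a,b]$ and $\|e\|\le\rho(\sigma+\delta)\|y-w\|$.*

*Proof.* (i) Write $e=re'$ with $\|e'\|\le\|y-w\|$. For fixed $w,y,e'$, the left side of (3.2) is continuous and convex in $(\rho,r)$. The points $(0,0)$ and $(1,0)$ belong to $\Omega_f$ trivially, and $(1,\kappa)$ does by (2.1).

(ii) Let $w\ne y$, $u=\nabla f(w)$ and $v=u+\rho(\nabla f(y)-u)$. For $e=0$, inequality (3.2) reads
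$$f^*(v)-f^*(u)\le\langle v-u,\nabla f^*(u+(v-u)/\rho)\rangle .$$
By strict convexity, this says that $\tau(u,v)\le1/\rho$. Every pair $u\ne v$ arises in this way, which proves the equivalence and the upper bound in (3.3). For the lower bound, intersect the ray $r=\rho\sigma$ with the segment from $(1/\tau_f,0)$ to $(1,\kappa)$.

(iii) The points $(1,0)$ and $(1,\kappa)$ lie strictly on opposite sides of that ray. By (i), the compact segment $\{(\rho,\rho\sigma):a\le\rho\le b\}$ is therefore interior to $\Omega_f$. For small $\delta$ and all $\rho\in[a,b]$, it follows that
$$(\rho',r'):=\Big(\frac{\rho-\delta}{1-\delta},\frac{\rho(\sigma+\delta)}{1-\delta}\Big)\in\Omega_f .$$
The second argument of $V_f$ in (3.2) equals
$$\delta\nabla f(y)+(1-\delta)\Big[(1-\rho')\nabla f(w)+\rho'\nabla f(y)+\frac e{1-\delta}\Big].$$
Now use the convexity of $V_f(y,\cdot)$ and $V_f(y,\nabla f(y))=0$. □

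**Theorem 3.1.** *Assume $(A_1)$, $(A_2)$ and $0<\liminf\rho_n\le\limsup\rho_n<\rho_f(\sigma)$.*

*(i) The sequence $\{w_n\}$ is bounded and $\|y_n-w_n\|\to0$. There are $\delta>0$ and $n_0$ such that, for $p\in DVI(C,A)$ and $n\ge n_0$,*
$$\min_{n_0\le i\le n}\|y_i-w_i\|\le\left(\frac{2D_f(p,w_{n_0})}{\delta\kappa(n-n_0+1)}\right)^{1/2}.$$

*(ii) If $(A_3)$ also holds, every weak cluster point of $\{w_n\}$ belongs to $VI(C,A)$.*

*(iii) If, in addition, $A$ is pseudo-monotone and $\nabla f$ is sequentially weakly continuous, then $\{w_n\}$ converges weakly to a solution.*

*Proof.* (i) Let $L>0$ be a Lipschitz constant of $A$. We have $\gamma_n\ge\min\{\gamma_1,\sigma/L\}$ and $\gamma_{n+1}\le\beta_n\gamma_n+\theta_n$. Hence $\gamma_n$ has a positive limit, as in [19, Remark 3.2]. Also
$$\gamma_n\|Ay_n-Aw_n\|\le\sigma\frac{\gamma_n}{\gamma_{n+1}}\|y_n-w_n\|.$$
Lemma 3.1(iii) and (3.1) now give $\delta$ and $n_0$ such that $\rho_n>0$ and $D_f(y_n,w_{n+1})\le(1-\delta)D_f(y_n,w_n)$ for $n\ge n_0$.

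The definition of $V_f$ and (3.1) give the identity
$$D_f(p,w_{n+1})-D_f(p,w_n)=D_f(y_n,w_{n+1})-D_f(y_n,w_n)+\rho_n\langle d_n,y_n-p\rangle .\tag{3.4}$$
Step 2 gives
$$\langle d_n,y_n-x\rangle\le\gamma_n\langle Ay_n,x-y_n\rangle\quad\forall x\in C.\tag{3.5}$$
For $x=p\in DVI(C,A)$, the right side is nonpositive. Hence
$$D_f(p,w_{n+1})\le D_f(p,w_n)-\delta D_f(y_n,w_n),\qquad n\ge n_0.\tag{3.6}$$
Summation and (2.1) prove (i).

(ii) By (i) and the uniform continuity of $\nabla f$ on bounded sets, $d_n\to0$. Thus (3.5) gives $\liminf\langle Ay_n,x-y_n\rangle\ge0$ for each $x\in C$. Pass to a subsequence with $w_n\rightharpoonup z$. Then $y_n\rightharpoonup z\in C$. If $\liminf\|Ay_n\|=0$, then $Az=0$ and $z$ is a solution.

Otherwise, for large $n$ there are bounded $u_n$ with $\langle Ay_n,u_n\rangle=1$. Given $x\in C$, choose $\varepsilon_n\to0$ with $\langle Ay_n,x+\varepsilon_nu_n-y_n\rangle>0$. Quasi-monotonicity gives $\langle A(x+\varepsilon_nu_n),x+\varepsilon_nu_n-y_n\rangle\ge0$. In the limit, $\langle Ax,x-z\rangle\ge0$. So $z\in DVI(C,A)\subset VI(C,A)$.

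(iii) Two weak cluster points $z,z'$ lie in $DVI(C,A)$. By (3.6), $\langle\nabla f(w_n),z-z'\rangle$ converges. Hence $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle=0$, so $z=z'$. □

**Remark 3.2.** In (ii) one cannot replace $VI(C,A)$ by $DVI(C,A)$, although [19, Theorem 3.1] is stated that way. Take $f(x)=x^2/2$, $C=[-1,1]$ and $Ax=\min\{x^2,1\}$ on $\mathbb R$. With the parameters of [19], a small positive starting point gives $w_n\downarrow0$, whereas $DVI(C,A)=\{-1\}$.

We now show that the threshold is sharp for every kernel.

**Theorem 3.2.** *Assume $(A_1)$ and $\dim E\ge2$. Let $0<\sigma<\kappa$, $\rho>\rho_f(\sigma)$ and $\gamma>0$. There are a point $w_1$ and a Lipschitz, pseudo-monotone, sequentially weakly continuous mapping $A:E\to E^*$ with a zero, such that the following holds. Algorithm 1 with*
$$C=E,\qquad\rho_n\equiv\rho,\qquad\gamma_1=\gamma,\qquad\beta_n\equiv1,\qquad\theta_n\equiv0\tag{3.7}$$
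*generates a periodic sequence $\{w_n\}$ that contains no solution, and $\inf_n\|y_n-w_n\|>0$.*

In particular, this mapping satisfies $(A_2)$ and $(A_3)$.

*Proof.* The orbit will make one long move that violates (3.2), and then return by short moves along a spiral.

*Step 1: reduction to a plane.* Since $(\rho,\rho\sigma)\notin\Omega_f$, there are $w\ne y$ and $\|e\|\le\sigma\|y-w\|$ such that, with $g=\nabla f(y)-\nabla f(w)$ and $d=g+e$,
$$V_f(y,\nabla f(w)+\rho d)>D_f(y,w).$$
After perturbing $e$, we may assume that $\|e\|<\sigma\|y-w\|$ and that $g,d$ are linearly independent. Because $\sigma<\kappa$, both $a=\langle g,y-w\rangle$ and $b=\langle d,y-w\rangle$ are positive.

For $\xi=(s,t)\in\mathbb R^2$ and $z\in E$, put
$$S\xi=sg+td,\qquad x(\xi)=\nabla f^*(\nabla f(w)+S\xi),\qquad \pi(z)=\big(\langle g,z-w\rangle,\langle d,z-y\rangle\big),$$
$$H(\xi)=f^*(\nabla f(w)+S\xi)-s\langle g,w\rangle-t\langle d,y\rangle .$$
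The function $H$ is strictly convex and coercive, and $\nabla H(\xi)=\pi(x(\xi))$ is Lipschitz. Furthermore,
$$\nabla H(0)=(0,-b),\qquad\nabla H(1,0)=(a,0),\qquad H(0,\rho)>H(0).$$
Let $\xi^*\ne0$ be the minimizer of $H$. With $J(s,t)=(-t,s)$, define
$$F_\mu=(J-\mu I)\nabla H,\qquad0\le\mu\le1.$$

A *move* from $\xi$ with weights $h,k>0$ is given by
$$\eta=\xi+hF_\mu(\xi),\qquad\xi^+=\xi+\rho kF_\mu(\eta).$$
Call it *admissible* if
$$\|S(kF_\mu(\eta)-hF_\mu(\xi))\|<\sigma\|x(\eta)-x(\xi)\|.\tag{3.8}$$

The *long move* starts at $0$ with weights $h=1/b$, $k=1/a$. For $\mu=0$ it has $\eta=(1,0)$ and $\xi^+=(0,\rho)$, and (3.8) reads $\|e\|<\sigma\|y-w\|$. By continuity there are $\mu_0,c>0$ such that, for $0\le\mu\le\mu_0$, the long move is admissible and its end point $\zeta_\mu$ satisfies $H(\zeta_\mu)\ge H(0)+c$.

A *short move* has $h=k=\varepsilon$. The left side of (3.8) is then at most $2\varepsilon\|S\|^2\|x(\eta)-x(\xi)\|$. So every short move from $\xi\ne\xi^*$ is admissible once $2\varepsilon\|S\|^2<\sigma$.

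*Step 2: closing the orbit.* Let $\Phi_\mu(t)$ solve $\xi'=F_\mu(\xi)$ with $\xi(0)=\zeta_\mu$. It never reaches the equilibrium $\xi^*$, and
$$\frac d{dt}H(\Phi_\mu)=-\mu|\nabla H(\Phi_\mu)|^2.$$
The compact set $R=\{\xi:H(0)\le H(\xi)\le\max_{\mu\le\mu_0}H(\zeta_\mu)\}$ does not contain $\xi^*$. For $\mu>0$ there is therefore a unique time $T(\mu)>0$ at which $H(\Phi_\mu)=H(0)$. It is continuous in $\mu$, and
$$T(\mu)\ge\frac c{\mu\max_R|\nabla H|^2}.$$

Let $\Theta(\mu,t)$ be a continuous polar angle of $\Phi_\mu(t)-\xi^*$. At $\xi=\Phi_\mu(t)$,
$$\partial_t\Theta=\frac{\langle\xi-\xi^*,\nabla H(\xi)\rangle-\mu\langle J(\xi-\xi^*),\nabla H(\xi)\rangle}{|\xi-\xi^*|^2}.$$
On $R$, the first term of the numerator is at least $H(0)-H(\xi^*)>0$. After decreasing $\mu_0$, the quotient has a positive lower bound on $R$. Hence $\Theta(\mu,T(\mu))\to\infty$ as $\mu\downarrow0$. Choose a polar angle $\Theta_0$ of $-\xi^*$, and then $\mu_1\in(0,\mu_0)$, such that
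$$\Theta(\mu_0,T(\mu_0))<\Theta_0<\Theta(\mu_1,T(\mu_1)).$$
For small $s_0>0$, the functions
$$\Theta(\mu,T(\mu)+s)-\Theta_0,\qquad H(\Phi_\mu(T(\mu)+s))-H(0)$$
satisfy the sign conditions of Lemma 2.1 strictly on $[\mu_1,\mu_0]\times[-s_0,s_0]$.

Let $Z_m(\mu,s)$ be the result of $m$ short moves from $\zeta_\mu$ with $\varepsilon=(T(\mu)+s)/(\rho m)$. A short move is a $(1+O(\varepsilon))$-Lipschitz map. On bounded sets it differs from the flow over time $\rho\varepsilon$ by $O(\varepsilon^2)$. Thus the continuous maps $Z_m$ converge uniformly on the rectangle to $\Phi_\mu(T(\mu)+s)$.

For large $m$, assign to $Z_m-\xi^*$ the polar angle nearest to $\Theta(\mu,T(\mu)+s)$. This angle is continuous in $(\mu,s)$, and the sign conditions persist for $Z_m$. Lemma 2.1 gives $(\mu,s)$ for which the angle is $\Theta_0$ and $H(Z_m)=H(0)$. Since $H$ increases strictly along rays from $\xi^*$, we get $Z_m=0$.

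None of these short moves starts at $\xi^*$, because short moves fix $\xi^*$. For large $m$ we have therefore found a closed chain of admissible moves for some $F=F_\mu$ with $\mu>0$. Passing to a closed subchain, we may assume that its starting points $\xi_1,\dots,\xi_\ell$ are distinct. Denote its weights by $h_j,k_j$ and its intermediate points by $\eta_j$.

*Step 3: the operator.* Since $F(\xi_j)\ne0$, there are $h_j'>0$, arbitrarily close to $h_j$, such that the points
$$\eta_j'=\xi_j+h_j'F(\xi_j)$$
differ from one another, from every $\xi_i$, and from $\xi^*$. Consider the pairs
$$(\nabla H(\xi_j),-F(\xi_j)),\qquad(\nabla H(\eta_j'),-F(\eta_j)),\qquad(0,0).$$
With $\eta_j$ in place of $\eta_j'$, they lie on the graph of the strongly monotone map $\mu I-J$. The finitely many strict inequalities required in Lemma 2.2 therefore hold if each $h_j'$ is close enough to $h_j$. By (3.8) we may also keep
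$$\|S(k_jF(\eta_j)-h_j'F(\xi_j))\|<\sigma\|x(\eta_j')-x(\xi_j)\|.\tag{3.9}$$

Let $M$ be the map given by Lemma 2.2. Since $\nabla H$ is injective, there is a positive Lipschitz function $\omega$ on $\mathbb R^2$, constant outside a disc, with $\omega(\nabla H(\xi_j))=h_j'$ and $\omega(\nabla H(\eta_j'))=k_j$. Define
$$Az=\gamma^{-1}\,\omega(\pi(z))\,SM(\pi(z)).$$
The identity $\langle S\xi,z-z'\rangle=\langle\xi,\pi(z)-\pi(z')\rangle$ shows that $S\circ M\circ\pi$ is monotone. So $A$ is pseudo-monotone. It is Lipschitz because $\omega M$ is, and sequentially weakly continuous because it factors through $\pi$. It vanishes at $x(\xi^*)$.

Suppose $w_n=x(\xi_j)$ and $\gamma_n=\gamma$. Then $Aw_n\ne0$, $y_n=x(\eta_j')\ne w_n$, and $d_n=-\gamma Ay_n=k_jSF(\eta_j)$. By (3.1), $w_{n+1}=x(\xi_{j+1})$, with indices modulo $\ell$. By (3.9), $\gamma_{n+1}=\gamma$. Taking $w_1=x(\xi_1)$ completes the proof. □

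**Remark 3.3.** The Lipschitz constant $L$ of this operator may be much larger than $\sigma/\gamma$, as the self-adaptive rule allows. Theorem 3.1 also covers a constant step $\gamma\le\sigma/L$, but we do not claim sharpness under that additional restriction.

The factor $\omega$ may destroy monotonicity. To obtain monotone examples, we use many coordinates that return on widely separated time scales. We also place all time shifts of an orbit side by side, a symmetrization used for heavy-ball cycles in [9].

**Lemma 3.2.** *Let $\psi:\mathbb R\to\mathbb R$ be strictly convex and differentiable, and let $1<\rho\le2$. Suppose that*
$$\psi(u+\rho g)-\psi(u)>\rho g\,\psi'(u+g)$$
*for some $u,g\in\mathbb R$. Then there are $N$, a monotone Lipschitz map $M:\mathbb R^N\to\mathbb R^N$ with $M(0)=0$, and periodic sequences $\xi_n,\eta_n\in\mathbb R^N$ such that*
$$\xi_{n+1}=\xi_n+\rho(\eta_n-\xi_n),\qquad M(\psi'(\xi_n))=M(\psi'(\eta_n))=\xi_n-\eta_n\ne0 .$$
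*Here $\psi'$ acts coordinatewise.*

*Proof. Step 1: normalization.* Put $v=u+g$ and
$$G(t)=\psi(v+(\rho-1)tg)-\psi(v-tg)-\rho tg\,\psi'(v).$$
Then $G(0)=0<G(1)$. Apply the mean value theorem between the last zero of $G$ in $[0,1]$ and $1$. This gives $t\in(0,1)$ with $G(t)>0$ and
$$0<G'(t)=(\rho-1)g\big[\psi'(v+(\rho-1)tg)-\psi'(v)\big]+g\big[\psi'(v-tg)-\psi'(v)\big].$$
The first summand is positive, so the inequality survives replacing its leading factor $\rho-1$ by $1$.

Replace $(u,g)$ by $(v-tg,tg)$, and write
$$x_-=\psi'(u),\quad x_0=\psi'(u+g),\quad x_+=\psi'(u+\rho g),\quad I=\frac{\psi(u+\rho g)-\psi(u)}\rho .$$
We have obtained
$$B:=I-gx_0>0,\qquad Q:=g(x_++x_--2x_0)>0 .$$

*Step 2: one pulse.* For $m\ge1$, define
$$u_k=u+\rho g\Big(1-\frac{k-1}m\Big)\quad(1\le k\le m),$$
and $u_k=u$ for all other $k\in\mathbb Z$. Put $d_k=(u_{k+1}-u_k)/\rho$. Then $d_0=g$, $d_k=-g/m$ for $1\le k\le m$, and all other $d_k$ vanish.

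For $a,b\in\{0,1\}$ and $j\in\mathbb Z$, put $X_k^a=\psi'(u_k+ad_k)$ and $c_m^a(j)=\sum_kd_kX^a_{k+j}$. For $j\ge1$, put
$$W_m^{ab}(j):=-\sum_k(d_{k+j}-d_k)(X^b_{k+j}-X^a_k)=c_m^b(j)+c_m^a(-j)-c_m^a(0)-c_m^b(0).$$
Every $X_k^a$ lies between $x_-$ and $x_+$, and $\sum|d_k|=2|g|$. Hence $|W_m^{ab}(j)|\le R$ for a constant $R$ independent of $m,j,a,b$.

Let $m\to\infty$ with $j\ge1$ fixed. Riemann sums give
$$c_m^a(0)\to gX_0^a-I,\qquad c_m^b(j)\to gx_+-I,\qquad c_m^a(-j)\to gx_--I .$$
Note that $gX_0^a\le gx_0$. Also $c_m^a(\pm j)=0$ for $j>m$, because $\sum d_k=0$ and $X_k^a=x_-$ for $k\notin[0,m]$. Consequently, for all $a,b$:

(a) For all large $m$, we have $c_m^a(0)\le-B/2$, and so $W_m^{ab}(j)\ge B$ for every $j>m$.

(b) For each fixed $j\ge1$, we have $W_m^{ab}(j)\ge Q/2$ for all large $m$.

*Step 3: many pulses.* Choose $\ell$ with $(\ell-1)\min\{B,Q/2\}>R$. Choose $m_1<\dots<m_\ell$ successively, so that (a) holds for each of them and $W^{ab}_{m_{i+1}}(j)\ge Q/2$ for $1\le j\le m_i$.

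Fix $j\ge1$. Each $m_i<j$ has $W^{ab}_{m_i}(j)\ge B$. Each $m_i\ge j$, except possibly the first, has $W^{ab}_{m_i}(j)\ge Q/2$. Therefore
$$\sum_{i=1}^\ell W_{m_i}^{ab}(j)>0\qquad(j\ge1).\tag{3.10}$$

Repeat the pulse of length $m_i$ with period $P=2m_\ell+2$, and call the result $u^{(i)}$. For $|j|\le P/2$, the sums defining $c^a_{m_i}(j)$ are unchanged when taken over one period. Let $N=\ell P$, and put
$$\xi_n=\big(u^{(i)}_{n+k}\big)_{1\le i\le\ell,\ 0\le k<P},\qquad\eta_n=\xi_n+\frac{\xi_{n+1}-\xi_n}\rho\ne\xi_n .$$
Consider the pairs
$$(\psi'(\xi_n),\xi_n-\eta_n),\qquad(\psi'(\eta_n),\xi_n-\eta_n),\qquad(0,0).$$

Two pairs with the same $n$ modulo $P$ have equal second components. If their indices differ modulo $P$, one follows the other by a lag $1\le j\le P/2$, and the inner product in Lemma 2.2 is the sum (3.10). Against $(0,0)$, the inner product is $-\sum_ic^a_{m_i}(0)>0$. Lemma 2.2 now supplies $M$. □

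Give $E^N$ the norm $(\sum\|x_i\|^2)^{1/2}$ and the kernel $f_N(x)=\sum f(x_i)$, which also has modulus $\kappa$. For $e=0$, inequality (3.2) adds over coordinates, so $\tau_{f_N}=\tau_f$. By (3.3), if $0<\rho<1/\tau_f$, then one sufficiently small $\sigma$ makes Theorem 3.1 applicable on every $E^N$. This range cannot be enlarged beyond $1/\tau_f$ by assuming monotonicity.

**Theorem 3.3.** *Assume $(A_1)$, and let $1/\tau_f<\rho\le2$ and $\gamma>0$. For some $N$ there is a monotone Lipschitz mapping $A:E^N\to(E^N)^*$ with $A0=0$ such that, for every $\sigma\in(0,\kappa)$, Algorithm 1 with kernel $f_N$ and parameters (3.7) on $E^N$ has a periodic orbit containing no solution.*

*Proof.* By Lemma 3.1(ii), inequality (3.2) fails with $e=0$ for some $w\ne y$. Put $g=\nabla f(y)-\nabla f(w)$ and $\psi(t)=f^*(\nabla f(w)+tg)$. Then $\psi(\rho)-\psi(0)>\rho\psi'(1)$, so Lemma 3.2 applies. Define
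$$\pi(x)=(\langle g,x_i\rangle)_i,\qquad Ax=\gamma^{-1}\big(M_i(\pi(x))\,g\big)_i .$$
This mapping is monotone and Lipschitz, and $A0=0$. Set
$$w_n=\big(\nabla f^*(\nabla f(w)+\xi_{n,i}\,g)\big)_i,\qquad y_n=\big(\nabla f^*(\nabla f(w)+\eta_{n,i}\,g)\big)_i .$$
Then $\pi(w_n)=\psi'(\xi_n)$ and $\pi(y_n)=\psi'(\eta_n)$. Hence
$$\gamma Aw_n=\gamma Ay_n=\nabla f_N(w_n)-\nabla f_N(y_n)\ne0 .$$
These sequences satisfy Step 2 and (3.1), and the step size stays equal to $\gamma$. □

For $\rho\ge2$, failure is immediate. With $A=0$, $C=\{p\}$ and $w_1\ne p$, each step multiplies $\nabla f(w_n)-\nabla f(p)$ by $1-\rho$.

Since $Aw_n=Ay_n$ along the orbit of Theorem 3.3, it is also an orbit of the relaxed proximal point method. This leads to a Bregman counterpart of the range $0<\rho<2$ in [8], for which strong convexity is not needed. The unrelaxed method was studied by Eckstein [7].

**Theorem 3.4.** *Let $\varphi:\mathbb R\to\mathbb R$ be strictly convex and differentiable, with $\varphi(t)/|t|\to\infty$ as $|t|\to\infty$. Define $\tau_\varphi$ as in Definition 2.3. For $f(x)=\sum_{i=1}^N\varphi(x_i)$, $\gamma>0$ and a maximal monotone operator $A$ on $\mathbb R^N$ with a zero, consider*
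$$y_n=(\nabla f+\gamma A)^{-1}\nabla f(w_n),\qquad\nabla f(w_{n+1})=(1-\rho)\nabla f(w_n)+\rho\nabla f(y_n).$$

*(i) If $0<\rho<1/\tau_\varphi$, then $\{w_n\}$ converges to a zero of $A$ for all $N$, $A$ and $w_1$.*

*(ii) If $\rho>1/\tau_\varphi$, then $\{w_n\}$ fails to converge for some $N$, $A$ and $w_1$.*

*Proof.* The operator $\nabla f+\gamma A$ is maximal monotone, strictly monotone and coercive, so $y_n$ is well defined. The equivalence in Lemma 3.1(ii) applies to $\varphi$, since $\varphi^*$ is finite, strictly convex and differentiable.

(i) The function $t\mapsto V_\varphi(y,(1-t)\varphi'(w)+t\varphi'(y))$ is convex. It vanishes at $1$, and is at most $D_\varphi(y,w)$ at $0$ and at $1/\tau_\varphi$. Its value at $\rho$ is therefore at most $(1-\delta)D_\varphi(y,w)$, where $\delta>0$ depends only on $\rho$ and $\tau_\varphi$. Sum over the coordinates and use (3.4) with $d_n=\nabla f(y_n)-\nabla f(w_n)\in-\gamma Ay_n$. This gives (3.6) for every zero $p$.

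Since $V_f(p,\cdot)$ is coercive, $\{\nabla f(w_n)\}$ is bounded. Hence so are $\{\nabla f(y_n)\}$, $\{w_n\}$ and $\{y_n\}$. Strict convexity and $D_f(y_n,w_n)\to0$ give $y_n-w_n\to0$ and $d_n\to0$. Thus any cluster point $p$ is a zero of $A$. For this $p$, (3.6) gives $D_f(p,w_n)\to0$, so $w_n\to p$.

(ii) If $\rho\le2$, apply Lemma 3.2 to $\psi=\varphi^*$, and take $A=M/\gamma$ and $w_n=\psi'(\xi_n)$. If $\rho>2$, take the normal cone of $\{0\}$ and $w_1\ne0$. □

It remains to evaluate the thresholds. We first identify the two extreme cases.

**Theorem 3.5.** *Assume $(A_1)$.*

*(i) $1/\tau_f=2$ if and only if $\nabla f$ is affine.*

*(ii) $1/\tau_f\ge1+\varsigma_f^2$ and $\varsigma_f\ge(1-\sqrt{\tau_f})^2$. Hence, for each $\sigma\in(0,\kappa)$, we have $\rho_f(\sigma)>1$ if and only if $\varsigma_f>0$.*

*Proof.* Let $\psi$ denote the restriction of $f^*$ to a line, and let $D=D_\psi$.

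(i) This is the classical midpoint characterization of quadratics. If $\nabla f$ is affine, every $\psi$ is quadratic and $\tau_f=\frac12$. Conversely, if $\tau_f=\frac12$, then $\psi(t+h)-\psi(t-h)=2h\psi'(t)$. Differentiating in $h$ shows that the continuous function $\psi'$ satisfies Jensen's equation, so it is affine. Thus
$$2\big(f^*(u)-f^*(v)\big)=\langle u-v,\nabla f^*(u)+\nabla f^*(v)\rangle .$$
Subtract an affine function from $f^*$ so that it vanishes at $0$ together with its gradient. The case $v=0$ gives $2f^*(u)=\langle u,\nabla f^*(u)\rangle$. The identity then reduces to $\langle u,\nabla f^*(v)\rangle=\langle v,\nabla f^*(u)\rangle$, so the normalized gradient is linear.

(ii) Since $D_f(x,y)=D_{f^*}(\nabla f(y),\nabla f(x))$, the functions $f$ and $f^*$ have the same symmetry coefficient $\varsigma$.

Parametrize a segment by $[-1,\lambda]$, with mean value point $0$. Its parameter is then $\tau=1/(1+\lambda)$. Subtract an affine function so that $\psi(0)=\psi'(0)=0$. Then $\psi(-1)=\psi(\lambda)=:c$. Put $a=-\psi'(-1)>0$ and $b=\psi'(\lambda)>0$. Comparing the two Bregman distances for the pairs $\{-1,\lambda\}$, $\{-1,0\}$ and $\{0,\lambda\}$ gives
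$$a\ge\varsigma b,\qquad c\ge\varsigma(a-c),\qquad\lambda b-c\ge\varsigma c .$$
Therefore $\lambda b\ge(1+\varsigma)c\ge\varsigma a\ge\varsigma^2b$, which proves the first inequality.

For the second, we may assume that $\nu:=\sqrt{\tau_f}<1$. Place two given points at $0$ and $1$, and normalize so that $\psi(0)=\psi'(0)=0$ and $\psi'(1)=1$. The mean of $\psi'$ over $[0,1/\nu]$ is at least $1-\nu$. It is attained at a point not exceeding $\tau_f/\nu=\nu$. Hence $\psi'\ge1-\nu$ on $[\nu,1]$. So $D(1,0)\ge(1-\nu)^2$, while $D(0,1)\le1$.

The last assertion follows from (3.3). □

**Theorem 3.6.** *Let $E\ne\{0\}$ be a Hilbert space, let $K>1$, and put $s=\sigma/\kappa\in(0,1)$. Every $\kappa$-strongly convex kernel with $K\kappa$-Lipschitz gradient satisfies*
$$\rho_f(\sigma)\ge1+\frac{1-s}{s+\sqrt{1+(K-1)\frac{1-s}{1+s}}}.\tag{3.11}$$
*One such kernel gives equality for all $s\in(0,1)$.*

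*Proof.* Let $\rho>1$, $z=y-w$ and $g=\nabla f(y)-\nabla f(w)$. The convex function $f-\frac\kappa2\|\cdot\|^2$ has a $(K-1)\kappa$-Lipschitz gradient. The standard lower bound for its Bregman distance gives
$$2\kappa D_f(y,w)\ge\kappa^2\|z\|^2+\frac{\|g-\kappa z\|^2}{K-1}.$$
If $\|e\|\le r\|z\|$, then
$$\|(\rho-1)g+e\|\le(\rho-1+r/\kappa)\,\kappa\|z\|+(\rho-1)\|g-\kappa z\|.$$
By (2.1) and the Cauchy–Schwarz inequality, the left side of (3.2) is at most
$$\big[(\rho-1+r/\kappa)^2+(K-1)(\rho-1)^2\big]D_f(y,w).\tag{3.12}$$
For $r=\rho\sigma$, the bracket increases with $\rho\ge1$ and equals $1$ at the right side of (3.11). This proves (3.11).

For equality, fix a unit vector $u$ and take
$$f(x)=\frac\kappa2\|x\|^2+(K-1)\kappa\,\chi(\langle x,u\rangle),\qquad\chi'(t)=\min\{\max\{t,0\},1\}.$$
Put $\lambda=1+r/(\kappa(\rho-1))\ge1$, and take $y=u$, $w=(1-\lambda)u$ and $e=r\lambda u$. Then
$$D_f(y,w)=\frac\kappa2(\lambda^2+K-1),\qquad(\rho-1)g+e=\kappa(\rho-1)(\lambda^2+K-1)u .$$
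Since $\chi$ is affine on $[1,\infty)$, we have $V_f(y,\nabla f(y)+tu)=t^2/(2\kappa)$ for $t\ge0$, but we must use the exact value of $t$. Direct substitution of $g=\kappa(\lambda+K-1)u$ and $r=\kappa(\rho-1)(\lambda-1)$ gives the value displayed above. So the left side of (3.2) equals $(\rho-1)^2(\lambda^2+K-1)D_f(y,w)$, which is (3.12). Hence (3.2) fails whenever the bracket exceeds $1$. □

As $K\downarrow1$, the right side of (3.11) tends to the Euclidean bound $2/(1+s)$ of [4, 5]. As $s\downarrow0$, it tends to $1+1/\sqrt K$.

## 4. Examples

**Example 4.1** (no over-relaxation is possible). On $\mathbb R^2$, let $f(x)=\frac12|x|^2+\chi(x_1)$, where
$$\chi'(t)=\int_0^t\sum_{j\ge1}j\,\mathbf 1_{[j,\,j+4^{-j}]}(s)\,ds .$$
This is a kernel with $\kappa=1$, and its gradient is uniformly continuous on the whole plane.

Let $1<\rho\le2$, $h=4^{-j}$, $w=(j,0)$, $y=(j+h,0)$ and $e=0$. Then $D_f(y,w)=(1+j)h^2/2$. The function $\chi$ is affine on $[j+h,j+1]$, and $(\rho-1)(1+j)h\le\frac12$. So the left side of (3.2) equals $(\rho-1)^2(1+j)^2h^2/2$. This exceeds $D_f(y,w)$ for large $j$.

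Hence $\tau_f=1$ and $\rho_f\equiv1$. By Theorem 3.2, Algorithm 1 can cycle for every $\rho>1$ and every $\sigma\in(0,1)$.

**Example 4.2** (a power kernel). Let $\varphi(t)=\frac34|t|^{4/3}$, so that $\varphi^*(t)=t^4/4$. Put $\lambda=\rho-1\in(0,1)$ and $e=0$. If $\varphi'(y)=0$, then (3.2) holds. Otherwise we may assume by homogeneity that $\varphi'(y)=1$. With $\varphi'(w)=1-t$, the condition becomes
$$6(1-\lambda^2)-4(1+\lambda^3)t+(1-\lambda^4)t^2\ge0\quad\forall t\in\mathbb R .$$
The discriminant condition is $2(1-\lambda+\lambda^2)^2\le3(1-\lambda)^2(1+\lambda^2)$, that is, $\lambda+1/\lambda\ge1+\sqrt3$. The threshold in Theorem 3.4 is therefore
$$\frac1{\tau_\varphi}=\frac{3+\sqrt3-\sqrt{2\sqrt3}}2=1.4354\ldots$$

**Example 4.3** (the duality mapping of $L^p$). Let $E=\ell^p$ or $L^p[0,1]$ with $1<p<2$. Then $f=\frac12\|\cdot\|^2$ is a kernel with $\kappa=p-1$ [2]. For nonzero $x,y$,
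$$D_f(x,y)=\frac12(\|x\|-\|y\|)^2+\|x\|\|y\|\,D_{\|\cdot\|^p/p}\Big(\frac x{\|x\|},\frac y{\|y\|}\Big).$$
Kindermann [11] proved that $\|\cdot\|^p/p$ has a positive symmetry coefficient. The identity shows that $f$ does too. By Theorem 3.5,
$$1<\rho_f(\sigma)\le1/\tau_f<2\qquad(0<\sigma<p-1).$$

Let $q$ be the conjugate exponent, and let $u,v\in E^*$ be unit vectors with disjoint supports. As $\varepsilon\downarrow0$, the functions $t\mapsto\varepsilon^{-q}\big(f^*(u+\varepsilon tv)-\frac12\big)$ converge to $|t|^q/q$, together with their derivatives. A strict violation of (3.2) with $e=0$ for $|t|^p/p$ therefore passes to $f$. In particular, by Example 4.2 and Theorem 3.2, Algorithm 1 can cycle in $L^{4/3}[0,1]$ for every $\rho\ge1.4355$, however small $\sigma$ is.

## 5. Conclusions

We have determined, apart from the endpoint, how far the extrapolation in Algorithm 1 of [19] can be increased.

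(i) For each kernel on a reflexive space of dimension at least two, and each $\sigma\in(0,\kappa)$, the threshold for the self-adaptive method on Lipschitz pseudo-monotone problems is $\rho_f(\sigma)$.

(ii) Under the hypotheses of [19], the bound $1$ cannot be raised. It can be raised exactly for kernels with a positive symmetry coefficient, such as the squared norm of $L^p$, $1<p<2$. The threshold approaches $2$ as $\sigma\to0$ only for quadratic kernels.

(iii) The limit $1/\tau_f$ is sharp for monotone problems on finite powers of the space. For separable kernels as in Theorem 3.4, it is also the dimension-free relaxation threshold of the Bregman proximal point method.
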